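# NEAR-OPTIMAL ROUND COMPLEXITY FOR HETEROGENEOUS FEDERATED BILEVEL OPTIMIZATION WITH LOWER-LEVEL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated bilevel problems with a constrained, strongly convex lower level have an implicit objective $f$ that may be nonsmooth and nonconvex. A recent zeroth-order method ensures $\mathbb E[\mathrm{dist}^2(0,\partial_\eta f(\bar x))]\le\varepsilon$ with a round bound that grows like $\varepsilon^{-4}$, quadratically in the number of clients, and exponentially in the lower-level conditioning. We identify the optimal number of rounds. For $m$ clients, $s$ participants per round, dimension $n$, and initial gap $\Delta$, let

$$R^\star=\frac{\Delta}{\eta\varepsilon^{3/2}}+\frac ms\left(1+\frac{\Delta}{\eta\sqrt\varepsilon}\min\left\{\frac1\varepsilon,\ \chi^{1/4},\ \chi^{1/2}\right\}\right),\qquad \chi=\frac{n}{m\varepsilon}.$$

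We prove three results. (i) With batched messages, a zeroth-order method needs $\tilde O(R^\star)$ rounds, with polynomial dependence on the conditioning and no bound on heterogeneity. (ii) Messages of $O(1)$ vectors suffice for this rate when $s\ge n$ or $m\ge n/\varepsilon$, and they always suffice for the exponent $3/2$. (iii) In high dimension and for $\eta\ge\Delta\sqrt\varepsilon$, every randomized method with polynomially many local oracle calls needs $\tilde\Omega(R^\star)$ rounds. This holds for all $m\ge2$ and all $s$, even with exact gradients and unlimited messages.

## 1 INTRODUCTION

A server that trains on decentralized data can usually reach only a few clients at a time, and these clients need not resemble the population. This is especially costly in bilevel learning, where even one objective value depends on a training problem shared by all clients. We consider

$$\min_{x\in\mathbb R^n} f(x):=\frac1m\sum_{i=1}^m\mathbb E[\tilde f_i(x,y(x),\xi_i)],\qquad y(x)=\arg\min_{y\in Y(x)}\frac1m\sum_{i=1}^m h_i(x,y),\tag{GFBO}$$

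where $h_i=\mathbb E[\tilde h_i(\cdot,\cdot,\zeta_i)]$ and $Y(x)\subseteq\mathbb R^{\tilde n}$. Let $\partial_\eta f(x)$ be the convex hull of the Clarke subgradients at points within distance $\eta$ of $x$. A random point $\bar x$ is an *$\varepsilon$-solution* if $\mathbb E[\mathrm{dist}^2(0,\partial_\eta f(\bar x))]\le\varepsilon$. Theorem 3.3 of Anonymous (2026) bounds the total number of rounds needed to compute one. We improve that theorem and prove a matching lower bound.

**Key challenges.** *(i)* A lower-level error $\rho$ can bias a smoothed gradient by $\sqrt n\rho/\eta$, so the lower level must be solved very accurately. *(ii)* Polling all clients provides this accuracy, but takes $m/s$ rounds and helps only near the polled points. *(iii)* A lower bound must withstand many adaptive local queries per round.

**Our approach and contributions.**

*(i) A predictable upper-level trajectory.* We split the velocity into a slow part and a small fast part. On average, an epoch then stays within $\eta k^{-3/2}$ of $O(k)$ line segments, each known when it begins. The population is polled only $\tilde O(1)$ times per segment.

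*(ii) A branching estimator for short messages.* We generate the smoothing perturbation scale by scale, along with the lower-level iterations. Many perturbations share the expensive early iterations, which makes the cost linear in $n$.

*(iii) A matching lower bound.* We build a chain of hidden directions. Each becomes visible only after the method has estimated an average over all clients.

**Table 1:** Total rounds, omitting logarithms and polynomial conditioning factors, with $\Delta=\Theta(1)$. All rows but the first are shown for exact lower-level client gradients.

| Method | Messages | Rounds |
|---|---|---|
| Anonymous (2026) | short | $\frac{n^3}{\eta^2\varepsilon^4}+e^{4(L^h_{1,y})^2/\mu_h}\frac{n^4m^2}{s\eta^4\varepsilon^2}+\cdots$ |
| Polling baseline | short | $\frac{mn}{s\eta\varepsilon^{3/2}}$ |
| Polling baseline | batched | $\frac{m}{s\eta\varepsilon^{3/2}}$ |
| Theorem 3.1(ii) | short | $R^\star+\frac{n}{s\eta\varepsilon^{3/2}}$ |
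| Theorem 3.1(iii) | batched | $R^\star$ |
| Theorem 3.2 (lower bound) | unlimited | $R^\star$ |

**Related work and gaps in the literature.** Implicit zeroth-order methods for distributed hierarchical problems are developed by Qiu et al. (2023), Ebrahimi et al. (2025), and Anonymous (2026). Liu et al. (2024) treat nonsmooth stochastic compositions, and Dagréou et al. (2023) treat smooth bilevel finite sums.

The exponent $3/2$ comes from the online-to-nonconvex conversion of Cutkosky et al. (2023). Kornowski and Shamir (2024) give its zeroth-order version. Kornowski et al. (2024) apply it to centralized, linearly constrained bilevel problems with exact oracles. The polling baseline in Table 1 is the direct federated implementation of their zeroth-order method, with every lower-level gradient collected from all clients. Its batched version handles $n$ directions at once.

For single-level problems, Kornowski (2026) proves a lower bound of the order of the first term of $R^\star$ for zero-respecting first-order methods. Xia and Yuan (2026) give zeroth-order query lower bounds. None of these works determines the cost of partial participation in GFBO.

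We use several known ideas:

- recursive gradient estimates (Nguyen et al., 2017; Fang et al., 2018);
- multilevel Monte Carlo (Giles, 2008; Asi et al., 2021) and path branching (Giles and Haji-Ali, 2022);
- adding online learners (Cutkosky, 2019) and selecting among repeated runs (Ghadimi and Lan, 2013);
- randomly rotated chains and walls (Nemirovski, 1994; Bubeck et al., 2019; Carmon et al., 2020a).

The trade between $k$ segments and radius $k^{-3/2}$ parallels convex ball acceleration (Carmon et al., 2020b).

## 2 ALGORITHM OUTLINE

In each round, the server chooses at most $s$ clients and exchanges one message with each. A *request* contains at most four points $z=(x,y)$. The client answers with either the values of $\tilde f_i$ on one sample, or the averages of $\nabla_y\tilde h_i$ on one fresh minibatch of size $K$. A *short* message carries one request. A *batched* message carries several.

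Let $\Lambda$ and $\sigma$ be as in Assumptions 2.1–2.2 below. Write

$$H_i=\nabla_yh_i,\qquad H=\frac1m\sum_iH_i,\qquad \mathcal T(z,g)=\Pi_{Y(x)}(y-g/\Lambda).$$

In the upper bounds, $C,C_1,C_2,C_3$ denote sufficiently large fixed polynomials in $\Lambda$, and $C$ may change between occurrences. Set

$$\kappa=\Lambda^2,\quad q=2^{-1/(2\kappa)},\quad L_0=3\Lambda^4,\quad \nu=\frac{\sigma}{\sqrt K},\quad N_{\rm rep}=\left\lceil\log_2\frac{100L_0^2}{\varepsilon}\right\rceil,$$

$$\alpha=\frac1{40}\sqrt{\frac{\varepsilon}{N_{\rm rep}}},\quad D=\frac{\eta}{4\Lambda(1+\sqrt{2\log(2L_0/\alpha)})},\quad \rho=\frac{\alpha D}{C_1\sqrt n},\quad E=\left\lceil\frac{\Delta+L_0\eta}{\alpha D}\right\rceil.$$

An integer $k$ and a radius $r_0\in[\rho,D]$ are chosen in (IV). Let $r_j=r_0q^j$, and let $J$ be the first index with $r_J\le\rho$. Let $T$ be the least multiple of $k$ with $\alpha^2T\ge C_2(J+1)^2$.

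**(I) Upper-level scheme.** Let $\mathbb B$ be the unit ball.

> **Algorithm 1: One pass of the two-speed method**
>
> Set $x=x^0$. For each epoch $e=1,\dots,E$, set $X_e=x$ and $u=u'=\Sigma=0$, and repeat the following $T$ times.
>
> 1. Draw $\tau\sim\mathrm{Unif}[0,1]$. Set $w=x+\tau\frac DT(u+u')$, and then $x\leftarrow x+\frac DT(u+u')$.
> 2. Obtain a gradient estimate $G$ at $w$.
> 3. Set $u'\leftarrow\Pi_{\mathbb B/\sqrt k}(u'-\frac{2G}{\alpha T})$ and $\Sigma\leftarrow\Sigma+G$.
> 4. Close the current *block* if $\|\Sigma\|\ge\alpha T/\sqrt k$, if it has $T/k$ steps, or if the epoch ends. On closing, set $u\leftarrow\Pi_{\mathbb B}(u-\frac{\Sigma}{2\alpha T})$ and $u'=\Sigma=0$.
>
> Return $(X_e,\bar G_e)$ for a uniform $e$, where $\bar G_e$ is the average estimate in epoch $e$.

We run $N_{\rm rep}$ independent passes. A pass is aborted when it exceeds four times the bound on its expected rounds proved below. We output the point with the smallest $\|\bar G_e\|$ among completed passes, or $x^0$ if there are none.

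**(II) Lower-level scheme.** An *anchor* is a pair $(z_0,g_0)$. Its *defect* at $w$ is

$$\lambda(w)=1+\frac{\|z_0-(w,y(w))\|}{r_0}+\frac{\|g_0-H(z_0)\|}{\rho}.$$

Put $p=2+\log n$, $A=8\Lambda^3$, $B=48p\Lambda^2A^2J$, and $b_{\ell,j}=\lceil B(r_j^2+\nu^2)/r_\ell^2\rceil$.

> **Algorithm 2: Run of length $\ell\le J$ from an anchor along a path $x_1,\dots,x_\ell$**
>
> At stage $j=1,\dots,\ell$, set $y_j=\mathcal T(z_{j-1},g_{j-1})$, $z_j=(x_j,y_j)$, and
> $$g_j=g_{j-1}+\frac1{b_{\ell,j}}\sum\big(\hat H(z_j)-\hat H(z_{j-1})\big).$$
> The sum is over $b_{\ell,j}$ requests to independent uniform clients, and $\hat H$ is the minibatch gradient of a request.
>
> Return $\Phi_\ell=\tilde f_i(z_\ell,\xi)$ for an independent uniform client $i$ and sample $\xi$.

Runs of different lengths on one path use independent requests and the same $(i,\xi)$. We set $\Phi_0=\tilde f_i(z_0,\xi)$ and $\Gamma_\ell=\Phi_\ell-\Phi_{\ell-1}$.

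**(III-1) Cloud estimator.** Draw independent $v_1,\dots,v_n\sim N(0,D^2\mathrm{Id}/n)$. At each point $w\pm v_a$, use the constant path to form

$$\Psi=\Phi_0+\sum_{\ell=1}^J\frac{I_\ell}{p_\ell}\Gamma_\ell,\qquad I_\ell\sim\mathrm{Bernoulli}(p_\ell),\quad p_\ell=\min\{1,nr_\ell^2/D^2\}.$$

The coins are independent, and only the runs that appear are executed. The two points $w\pm v_a$ share $(i,\xi)$. Return

$$G=\frac1{2D^2}\sum_{a=1}^n\big(\Psi(w+v_a)-\Psi(w-v_a)\big)v_a.$$

**(III-2) Tree estimator.** Fix a level $\ell$. Use the Gaussian path $x_j=w+v_1+\dots+v_j$, with independent $v_j\sim N(0,r_j^2\mathrm{Id}/n)$. Define

$$S_j=\frac{nv_j}{r_j^2}-\frac{nv_{j+1}}{r_{j+1}^2},\qquad \tau_j^{-2}=\frac n{r_j^2}+\frac n{r_{j+1}^2},$$

omitting terms with index $\ell+1$. Given the other path points, $x_j$ is Gaussian with covariance $\tau_j^2\mathrm{Id}$, and its deviation from its mean is $\tau_j^2S_j$. Let $\Gamma_\ell^{(j)}$ be $\Gamma_\ell$ recomputed, with the same clients and samples, after replacing only $x_j$ by its reflection $x_j-2\tau_j^2S_j$. The $j$th *probe* is

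$$P_j=\tfrac12(\Gamma_\ell-\Gamma_\ell^{(j)})S_j.$$

Let $\omega_j$ consist of $v_j$ and the stage-$j$ clients and samples of both runs in $\Gamma_\ell$. Form a tree with $N_j=2^{\lfloor j/\kappa\rfloor}$ nodes at depth $j=0,\dots,\ell-1$, in which nodes of equal depth have equally many children. Each node of depth $j\ge1$ carries an independent copy of $\omega_j$.

A node of depth $j$ computes $P_{j+1}$. It uses the variables $\omega_1,\dots,\omega_j$ on its branch and private copies of all remaining variables. Its *value* is this probe plus the average value of its children, if any. Let $Z_\ell$ be the value of the root. The estimate $G$ is the average of $n$ independent copies of

$$\sum_{\ell=1}^Jq^{-2\ell}I_\ell Z_\ell,\qquad I_\ell\sim\mathrm{Bernoulli}(q^{2\ell}),$$

with independent coins and trees.

**(IV) Anchors and configurations.** A *sweep* at $z$ sends $1+\lfloor2\nu^2/(m\rho^2)\rfloor$ requests to every client and averages the answers. It estimates $H(z)$ with mean squared error at most $\rho^2/2$.

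A *cold start* at $x$ begins at $y^0$ and applies $\mathcal T$ with sweep estimates $\lceil\kappa\log((\Delta_y+6\Lambda^3ED)/\rho)\rceil$ times. One more sweep completes an anchor.

*Configurations A and B (short messages).* Take $k=1$ and $r_0=D$. Configuration A uses the cloud estimator with independent clients for different $a$. Configuration B uses the tree estimator.

Both keep one anchor $(z^e,g^e)$ per epoch. The first comes from a cold start, and $z^{e+1}=(X_{e+1},\mathcal T(z^e,g^e))$. Let $b=(D^2+\nu^2)/\rho^2$ and $P=\lceil\sqrt{m/b}\rceil$. Every $P$ epochs, $g^{e+1}$ comes from a sweep. Otherwise it is $g^e$ plus the average of $\hat H(z^{e+1})-\hat H(z^e)$ over $\lceil C_3Pb\rceil$ random requests.

*Configuration C (batched messages).*

- If $\chi\le1$, use B.
- If $1<\chi\le\varepsilon^{-4}$, use the cloud estimator with $k=\lceil\chi^{1/4}\rceil$ and $r_0=Dk^{-3/2}$. When a block opens at $x$, draw $\tau$ and a cloud for each of its $T/k$ possible steps. Predict its $t$th query by $\hat w=x+(t-1+\tau)\frac DTu$. Cold-start all points $\hat w\pm v_a$ simultaneously, on independent samples, and use the results as anchors for $w\pm v_a$. Unused draws are discarded when the block closes.
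- If $\chi>\varepsilon^{-4}$, use the cloud estimator with $k=1$ and $r_0=\rho$, so that $J=0$. Cold-start the points $w\pm v_a$ simultaneously at every step.

In the last two cases, the $2n$ points of a step share their coins and clients, so corresponding requests travel in one message.

**Assumption 2.1.** For an integer $\Lambda\ge2$ and every $i$:

(i) $\tilde f_i(\cdot,\xi)$ is $L_i(\xi)$-Lipschitz in $z$, with $\mathbb E[L_i(\xi)^2]\le\Lambda^2$.

(ii) $h_i(x,\cdot)$ is $\Lambda^{-1}$-strongly convex, and $H_i$ is $\Lambda$-Lipschitz in $z$.

(iii) $Y(x)$ is nonempty, closed and convex, and $x\mapsto\Pi_{Y(x)}(y)$ is $\Lambda$-Lipschitz for every $y$.

**Assumption 2.2.** The gradients $\nabla_y\tilde h_i$ are unbiased with variance at most $\sigma^2$. We are given $x^0$, $y^0$, and bounds $\Delta\ge\max\{\eta,f(x^0)-\inf f\}$ and $\Delta_y\ge\|y^0-y(x^0)\|$.

**Remark 2.3.** These are the regularity and noise conditions of Anonymous (2026), with the constants collected in $\Lambda$. That paper also bounds the lower-level gradients at $y(x)$ uniformly in $x$, and its rate absorbs the corresponding constant $G^*$. We need no such bound.

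## 3 CONVERGENCE ANALYSIS

We first state the upper bounds and then the lower bound. The notation $\tilde O$ hides a fixed polynomial in $\Lambda$ and $\log(2+mn(\Delta+\Delta_y)/(\eta\varepsilon))$.

**Theorem 3.1.** Let Assumptions 2.1–2.2 hold, let $0<\varepsilon\le1$, and let $1\le s\le m$. Put $\theta=\sigma^2/(K\eta^2)$ and $K_0=n\sigma^2/\rho^2=\tilde O(n^2\sigma^2/(\eta^2\varepsilon))$. The method returns an $\varepsilon$-solution within the following total numbers of rounds, counting both levels.

(i) **[Short messages, any minibatch]** For every $K\ge1$, configuration A uses

$$\tilde O\left(\frac ms+\frac{\Delta\sqrt{mn(1+\theta)}}{s\eta\varepsilon}+\frac{\Delta}{\eta\varepsilon^{3/2}}\Big(1+\frac{n^2(1+\theta)}s\Big)\right).$$

(ii) **[Short messages, linear dimension dependence]** For $K\ge K_0$, configuration B uses

$$\tilde O\left(\frac ms+\frac{\Delta\sqrt{mn}}{s\eta\varepsilon}+\frac{\Delta}{\eta\varepsilon^{3/2}}\Big(1+\frac ns\Big)\right)\le\tilde O\left(R^\star+\frac{n\Delta}{s\eta\varepsilon^{3/2}}\right).$$

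This is $\tilde O(R^\star)$ if $s\ge n$ or $m\ge n/\varepsilon$.

(iii) **[Batched messages]** For $K\ge K_0$, configuration C uses $\tilde O(R^\star)$ rounds, with $\tilde O(n/\varepsilon)$ requests per message.

*Proof sketch.* The full proof is in Appendices A.1–A.4.

*Step 1: Descent and predictability.* The fast learner earns negative regret proportional to the norm of each block sum. This pays for the slow learner and limits the expected number of blocks to $O(kE)$.

*Step 2: Lower-level error.* One recursion controls the accuracy of a run, its sensitivity to each path point, and its sensitivity to noise. Both estimators then have small bias and second moment $\tilde O(1)$.

*Step 3: Communication.* In the middle case of C, an epoch needs $\tilde O(mk)$ client contacts for sweeps and $\tilde O(n/(k^3\varepsilon))$ for sampled corrections. These balance at $k=\chi^{1/4}$.

**Theorem 3.2.** There are absolute constants $c,c'>0$ with the following property. Let $m\ge2$, $1\le s\le m$, $Q\ge1$, and $\mathcal L=\log(2mQ/\varepsilon)$. Suppose that

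$$\varepsilon\le c,\qquad \eta\le\Delta\le\eta/\sqrt\varepsilon,\qquad n\ge c'\mathcal L\varepsilon^{-5}.$$

Consider a randomized method that contacts at most $s$ clients per round. Each contacted client may keep state, make $Q$ adaptive queries for values and generalized gradients of its own functions, and send an unlimited message to the server.

If the method returns an $\varepsilon$-solution on every instance of Assumptions 2.1–2.2 with $\Lambda=1200$, $\sigma=0$, and $\Delta_y=c'\eta\sqrt m$, then its worst-case number of rounds is at least $cR^\star/\sqrt{\mathcal L}$.

**Remark 3.3.** *(i) Three regimes.* Ignore logarithms and assume the conditions of Theorem 3.2. For $m\le n\varepsilon^3$, batched polling is optimal, so sampling saves no contacts. For $n\varepsilon^3\le m\le n/\varepsilon$, the optimal number of contacts is $\Delta m^{3/4}n^{1/4}/(\eta\varepsilon^{3/4})$. For larger $m$ it is $m+\Delta\sqrt{mn}/(\eta\varepsilon)$.

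*(ii) Client selection.* Our server chooses its clients and sends them different points, whereas Anonymous (2026) samples uniformly and broadcasts. Uniform sampling would cost only factors hidden by $\tilde O$, in rounds and in expected message length. Sweeps then follow by coupon collecting. Also, $s$ independent clients can be generated from a uniform $s$-subset by first drawing their pattern of coincidences.

## 4 CONCLUSION

We reduced the accuracy exponent for GFBO from $4$ to $3/2$, and removed the exponential conditioning factor and the heterogeneity constant. In the range of Theorem 3.2, the joint dependence on $m,s,n,\Delta,\eta,\varepsilon$ is optimal up to logarithms. We did not optimize the polynomial in $\Lambda$. The optimal rate with short messages remains open for small minibatches, and when both $s<n$ and $m<n/\varepsilon$.

## REFERENCES

Anonymous. Complexity guarantees for heterogeneous federated bilevel optimization with lower-level constraints. ICLR 2027 submission, 2026.

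H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020a.

Y. Carmon et al. Acceleration with a ball optimization oracle. *NeurIPS*, 2020b.

A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.

A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

M. Dagréou, T. Moreau, S. Vaiter, P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. arXiv:2302.08766, 2023.

M. Ebrahimi, U. Shanbhag, F. Yousefian. On the resolution of stochastic MPECs over networks. arXiv:2505.22916, 2025.

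C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

M. Giles, A.-L. Haji-Ali. Multilevel path branching for digital options. arXiv:2209.03017, 2022.

D. Huang, J. Niles-Weed, J. Tropp, R. Ward. Matrix concentration for products. arXiv:2003.05437, 2020.

G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra. First-order methods for linearly constrained bilevel optimization. *NeurIPS*, 2024.

G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

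Z. Liu, L. Luo, B. K. H. Low. Gradient-free methods for nonconvex nonsmooth stochastic compositional optimization. *NeurIPS*, 2024.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

Y. Qiu, U. Shanbhag, F. Yousefian. Zeroth-order methods for nondifferentiable, nonconvex, and hierarchical federated optimization. *NeurIPS*, 2023.

Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

## A APPENDIX

### A.1 Notation and preliminaries

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and let $[t]_a^b$ be the projection of $t$ onto $[a,b]$.

The map $y\mapsto y-H(x,y)/\Lambda$ is $(1-1/\kappa)$-Lipschitz. Hence

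$$\|\mathcal T(z,H(z)+e)-\mathcal T(z',H(z')+e')\|\le(1-\tfrac1\kappa)\|y-y'\|+2\Lambda\|x-x'\|+\|e-e'\|.\tag{1}$$

Since $y(x)$ is a fixed point of the exact update, $y(\cdot)$ is $2\Lambda^3$-Lipschitz and $f$ is $L_0$-Lipschitz. A random request is unbiased for $H$ and satisfies

$$\mathbb E\|\hat H(z)-\hat H(z')\|^2\le\Lambda^2\|z-z'\|^2+4\nu^2.\tag{2}$$

Let $F(w)=\mathbb Ef(w+v)$ with $v\sim N(0,\varsigma^2\mathrm{Id}/n)$. Here $\varsigma=D$ for the cloud, and $\varsigma^2=\sum_{j=1}^Jr_j^2\le2\kappa D^2$ for the tree. Gaussian concentration gives $\mathbb P(\|v\|>\eta/2)\le\alpha/(2L_0)$. Since $\nabla F(w)=\mathbb E\nabla f(w+v)$,

$$\mathrm{dist}(\nabla F(w),\partial_\eta f(x))\le\alpha\quad\text{whenever }\|w-x\|\le2D.\tag{3}$$

Also, $F(x^0)-\inf F\le\Delta+L_0\eta$.

**Lemma A.1.** Let $Z\sim N(0,\mathrm{Id})$ in $\mathbb R^n$.

(i) For a real random variable $X$, $\|\mathbb E[XZ]\|\le\|X\|_2$.

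(ii) Let $\Gamma$ be a random $C^1$ function, independent of $Z$, with $\mathbb E\|\nabla\Gamma(x)\|^2\le L^2$ for every $x$. Then

$$\mathbb E\left\|\frac{\Gamma(x+\tau Z)-\Gamma(x-\tau Z)}{2\tau}Z\right\|^2\le10nL^2.$$

The same bound holds for pointwise limits of such functions, including $L$-Lipschitz functions.

*Proof.* For (i), apply Cauchy–Schwarz in each unit direction.

For (ii), we use the rotation argument of Pisier (1986). Let $Z_t=Z\cos t+Z'\sin t$, where $Z'$ is an independent copy of $Z$. Then $Z_t$ and $\dot Z_t$ are independent standard Gaussians, and $\|Z\|^2\le\|Z_t\|^2+\|\dot Z_t\|^2$. The left side is therefore at most

$$\frac\pi4\int_0^\pi\mathbb E\big[\langle\nabla\Gamma(x+\tau Z_t),\dot Z_t\rangle^2(\|Z_t\|^2+\|\dot Z_t\|^2)\big]dt\le\frac{\pi^2}4(2n+2)L^2.$$

Fatou's lemma handles limits. □

**Lemma A.2** (Huang et al., 2020, Proposition 4.3 and (4.5)). For matrix martingale differences $M_i$ and the Schatten norm of order $p\ge2$,

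$$\mathbb E\Big\|\sum_iM_i\Big\|_{S_p}^2\le(p-1)\sum_i\mathbb E\|M_i\|_{S_p}^2.$$

A *phase* is a collection of messages, none of which depends on the answer to another.

**Lemma A.3.** A phase of $N$ messages, addressed to independent uniform clients or equally to all clients, takes at most $3N/s+1+\log m$ rounds in expectation.

*Proof.* Let $M$ be the largest load of a client. List the messages by client and deal them cyclically into $\max\{M,\lceil N/s\rceil\}$ rounds. Each round gets at most $s$ messages, all for different clients. For equal loads, $M=N/m\le N/s$. For random clients,

$$\mathbb EM\le\log\mathbb Ee^M\le\log m+N\log(1+(e-1)/m)\le\log m+2N/s.\qquad□$$

### A.2 Upper-level analysis

Let $\mathbb E_w$ condition on the variables used in earlier steps, the current $\tau$, and the epoch anchor if there is one. In configuration C, variables drawn for a later step never affect earlier estimates. We may therefore regard them as drawn when that step is reached.

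**Lemma A.4.** Suppose every estimate satisfies

$$\mathbb E\|G\|^2\le\alpha^2T,\qquad \|\mathbb E_wG-\nabla F(w)\|_2\le\alpha.\tag{4}$$

Let $\bar\nabla_e$ be the average of $\nabla F(w)$ over epoch $e$. For uniform $e$, we have $\mathbb E\|\bar G_e\|\le6\alpha$ and $\|\bar G_e-\bar\nabla_e\|_2\le2\alpha$. A pass has at most $24kE$ blocks in expectation.

*Proof.* Projected online gradient descent on a ball of radius $a$, started at zero with stepsize $\gamma$, satisfies

$$\sum_t\langle g_t,u_t\rangle\le-a\Big\|\sum_tg_t\Big\|+\frac{a^2}{2\gamma}+\frac\gamma2\sum_t\|g_t\|^2.$$

This follows by telescoping the squared distance to the best point of the ball. Let $\Sigma$ denote the final sum of a block. For the fast and slow learners, respectively,

$$\sum_{\rm block}\langle G,u'\rangle\le-\frac{\|\Sigma\|}{\sqrt k}+\frac{\alpha T}{4k}+\frac1{\alpha T}\sum_{\rm block}\|G\|^2,$$

$$\sum_{\rm epoch}\langle G,u\rangle\le-T\|\bar G_e\|+\alpha T+\frac1{4\alpha T}\sum_{\rm blocks}\|\Sigma\|^2.$$

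The closing rule gives $\|\Sigma\|\le\alpha T/\sqrt k+\|G_{\rm last}\|$, and hence $\|\Sigma\|^2\le2\alpha T\|\Sigma\|/\sqrt k+\|G_{\rm last}\|^2$.

After adding the inequalities, each block contributes $\frac{\alpha T}{4k}-\frac{\|\Sigma\|}{2\sqrt k}$, apart from the terms $\|G\|^2$. This is at most $-\frac{\alpha T}{4k}$ if the block reaches the threshold. At most $k$ blocks of an epoch fail to reach it. If epoch $e$ has $B_e$ blocks, then

$$\|\bar G_e\|+\frac{\alpha B_e}{4k}\le-\frac1T\sum_{\rm epoch}\langle G,u+u'\rangle+\frac{3\alpha}2+\frac5{4\alpha T^2}\sum_{\rm epoch}\|G\|^2.$$

The mean over $\tau$ of $\frac DT\langle\nabla F(w),u+u'\rangle$ is the change of $F$ in that step. By (4), the right side has expectation at most

$$\mathbb E[F(X_e)-F(X_{e+1})]/D+2\alpha+\tfrac32\alpha+\tfrac54\alpha.$$

Its average over $e$ is at most $6\alpha$. This proves the first and third claims.

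Finally, $\bar G_e-\bar\nabla_e$ is an average of biases plus an average of $T$ martingale differences. By (4), each average has $L^2$ norm at most $\alpha$. □

### A.3 Constrained lower-level problem

**Lemma A.5.** Let $\ell\le J$ and $\lambda\ge0$. Suppose nonnegative numbers satisfy $a_j\le\lambda r_j$ for $j\le\ell$, $c_0\le\lambda r_0$, and, for $j<\ell$,

$$c_{j+1}\le(1-\tfrac1\kappa)c_j+2\Lambda a_j+e_j,$$

$$e_j^2\le\lambda^2r_\ell^2+4p\Lambda^2\sum_{t=1}^j\frac{(a_t+c_t+a_{t-1}+c_{t-1})^2}{b_{\ell,t}}.$$

Then $c_j\le A\lambda r_j$ for all $j\le\ell$.

*Proof.* Assume the claim through index $j$. Each bracket in the sum is at most $6A\lambda r_t$. The choice of $B$ then gives $e_j\le2\lambda r_\ell$. Since $q\ge1-1/(2\kappa)$,

$$c_{j+1}\le\big((1-\tfrac1\kappa)A+2\Lambda+2\big)\lambda r_j\le(1-\tfrac1{2\kappa})A\lambda r_j\le A\lambda r_{j+1}.\qquad□$$

**Lemma A.6.** Fix $w$ and an anchor with defect $\lambda=\lambda(w)$, and let $1\le\ell\le J$.

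(i) On the constant path at $w$ and on the Gaussian path,

$$\|\Phi_\ell-\tilde f_i(x_\ell,y(x_\ell),\xi)\|_2+\|\Gamma_\ell\|_2\le C\lambda r_\ell.$$

Also, $\|\Phi_0-\tilde f_i(w,y(w),\xi)\|_2\le\Lambda\lambda r_0$.

(ii) If $n\nu^2\le\rho^2$, then $\mathbb E\|P_j\|^2\le Cnr_\ell^2/r_j^2$ for $1\le j\le\ell$.

*Proof.* Let $\mathsf e_t=g_t-H(z_t)$. Given the path, the centered contributions of the requests to $\mathsf e_t$ are martingale differences. Note that $\rho\le2r_\ell$.

(i) Take $a_t=\|x_t-x_\ell\|_2$, $c_t=\|y_t-y(x_\ell)\|_2$, and $e_t=\|\mathsf e_t\|_2$, where $(x_0,y_0)=z_0$. Summing the variances of the path increments gives $a_t\le C\lambda r_t$ and $c_0\le C\lambda r_0$.

Inequality (1) gives the first recursion of Lemma A.5. The second follows from (2), since $e_0\le2\lambda r_\ell$ and $\sum_t4\nu^2/b_{\ell,t}\le r_\ell^2$. Applying that lemma with $C\lambda$ gives $c_\ell\le C\lambda r_\ell$.

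The claims now follow from the independence of $(i,\xi)$, the Lipschitz continuity of $y(\cdot)$, and the fact that the last path increment has $L^2$ norm at most $r_\ell$. The bound for $\Phi_0$ follows from the definition of $\lambda$.

(ii) *Exact client gradients.* First replace each minibatch map by the map $H_i$ of its client. Assume for now that $H_i$, $\tilde f_i$, and $(x,y)\mapsto\Pi_{Y(x)}(y)$ are smooth. Fix the path, and let a dot denote the Jacobian with respect to $x_j$. Then

$$\dot y_{t+1}=\partial_y\Pi\Big[(\mathrm{Id}-\partial_yH/\Lambda)\dot y_t-\partial_xH\,\dot x_t/\Lambda-\dot{\mathsf e}_t/\Lambda\Big]+\partial_x\Pi\,\dot x_t.$$

Let $a_t,c_t,e_t$ be the $L^2(S_p)$ norms of $\dot x_t,\dot y_t,\dot{\mathsf e}_t$. The display gives the first recursion of Lemma A.5. A stage-$t$ request to client $i$ adds to $\dot{\mathsf e}_t$ the martingale difference

$$b_{\ell,t}^{-1}\big[(\nabla H_i-\nabla H)(z_t)\dot z_t-(\nabla H_i-\nabla H)(z_{t-1})\dot z_{t-1}\big].$$

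Since $\|\nabla H_i-\nabla H\|_{\rm op}\le2\Lambda$, Lemma A.2 gives the second recursion.

Here $c_0=e_0=0$, $a_j=n^{1/p}\le3$, and $a_t=0$ for $t\ne j$. Lemma A.5 with parameter $3/r_j$ gives $a_\ell+c_\ell\le Cr_\ell/r_j$. The shorter run obeys the same bound, or does not depend on $x_j$. Thus, for every path,

$$\mathbb E\|\nabla_{x_j}\Gamma_\ell\|^2\le Cr_\ell^2/r_j^2.$$

Apply Lemma A.1(ii), conditionally on the other path points, to obtain the claim.

For nonsmooth data, convolve the three kinds of maps with a mollifier. This preserves all the derivative bounds just used and the identity $H=\frac1m\sum_iH_i$. The outputs converge pointwise, so Lemma A.1(ii) still applies.

*Minibatch noise.* On a fixed path, compare the actual run with the exact-gradient run that uses the same clients. Let $a_t=0$, and let $c_t,e_t$ be the $L^2$ distances between their values of $y_t$ and $\mathsf e_t$. Orthogonality gives

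$$e_t^2\le\sum_{t'\le t}\frac{\Lambda^2(c_{t'}+c_{t'-1})^2+4\nu^2}{b_{\ell,t'}},\qquad \sum_{t'\le t}\frac{4\nu^2}{b_{\ell,t'}}\le\nu^2.$$

Together with (1), Lemma A.5 with parameter $\nu/r_\ell$ gives $c_\ell\le A\nu$. This applies to both runs and to the reflected path. Noise therefore changes $P_j$, in mean square, by at most

$$C\nu^2\,\mathbb E\|S_j\|^2\le C\nu^2n^2/r_j^2\le Cnr_\ell^2/r_j^2.\qquad□$$

**Lemma A.7.** In configurations A and B, $\mathbb E\lambda(w)^2\le C$, and the anchors of a pass use $\tilde O(m+E(b+\sqrt{mb}))$ requests. Whenever the cloud $V=[v_1,\dots,v_n]$ is used,

$$\mathbb E[\lambda(w\pm v_a)^2\mid V]\le C(1+\|V\|_{\rm op}^2/D^2).\tag{5}$$

*Proof.* By (1), a cold start at a point $x$ with $\|x-x^0\|\le2ED+t$ has

$$\|y_0-y(x)\|_2\le\rho(1+t/D)+\kappa\rho.\tag{6}$$

In A and B, write $z^e=(X_e,y^e)$. We show by induction that $\|y^e-y(X_e)\|_2\le5\Lambda^5D$ and $\|g^e-H(z^e)\|_2\le\rho$. The first epoch follows from (6). Since $\|X_{e+1}-X_e\|\le2D$, inequality (1) gives

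$$\|y^{e+1}-y(X_{e+1})\|_2\le(1-\tfrac1\kappa)5\Lambda^5D+\rho+4\Lambda^3D\le5\Lambda^5D.$$

Thus $\|z^{e+1}-z^e\|_2\le CD$. By (2), each of the fewer than $P$ updates since the last sweep adds at most $\rho^2/(2P)$ to the mean squared error, if $C_3$ is large enough. This completes the induction.

As $\|w-X_e\|\le2D$, we obtain $\mathbb E\lambda(w)^2\le C$. The bound (5) follows from $\lambda(w\pm v_a)\le\lambda(w)+C\|v_a\|/D$.

A sweep uses at most $m+2b$ requests. The total is therefore $\tilde O(m+b+E(Pb+m/P))$, which is the stated bound.

In the cloud cases of C, the anchor is computed within $r_0$ of its target. In the middle case this holds because

$$\|w-\hat w\|\le\frac Tk\cdot\frac DT\cdot\frac1{\sqrt k}=r_0.$$

Now (6) with $t=\|v_a\|$ gives (5). □

### A.4 Gradient estimators

**Lemma A.8.** The cloud estimator satisfies (4). It uses $\tilde O(1)$ phases and, in expectation, $\tilde O(1+n(r_0^2+\nu^2)/D^2)$ requests per point.

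*Proof.* Define $G^J$ and $G^*$ by replacing $\Psi$ with $\Phi_J$ and with $\Phi_*=\tilde f_i(\cdot,y(\cdot),\xi)$, respectively. Gaussian integration by parts gives $\mathbb E_wG^*=\nabla F(w)$.

Given $w$ and the pairs $(i,\xi)$, the $n$ summands of $G^*$ are independent. Each has mean of norm at most $CL_i(\xi)/n$ and, by Lemma A.1(ii), variance at most $CL_i(\xi)^2/n$. Hence $\mathbb E\|G^*\|^2\le C$.

Condition on $w$, the cloud and the anchors. At each point, Lemma A.6(i) gives

$$\mathbb E(\Phi_J-\Phi_*)^2\le C\lambda^2\rho^2,\qquad \mathbb E(\Psi-\Phi_J)^2=\sum_\ell(p_\ell^{-1}-1)\mathbb E\Gamma_\ell^2\le\frac{CJ\lambda^2D^2}n.$$

Now use $\|\sum_at_av_a\|^2\le\|V\|_{\rm op}^2\sum_at_a^2$, inequality (5), and the standard Gaussian bound $\mathbb E\|V\|_{\rm op}^4=O(D^4)$. We obtain

$$\mathbb E\|G^J-G^*\|^2\le Cn\rho^2/D^2,\qquad \mathbb E\|G-G^J\|^2\le CJ.$$

This step needs no independence between points, so it allows shared clients and coins. The difference $G-G^J$ has mean zero over the coins. The constants $C$ do not depend on $C_1$ or $C_2$, so choosing these large gives (4).

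Runs proceed in parallel, stage by stage. Level $\ell$ costs $\tilde O((r_0^2+\nu^2)/r_\ell^2)$ requests and is used with probability at most $nr_\ell^2/D^2$. Upper-level values take $O(J+1)$ further requests and phases. □

**Lemma A.9.** If $K\ge K_0$, the tree estimator satisfies (4). It uses $\tilde O(1)$ phases and $\tilde O(n)$ requests in expectation.

*Proof.* Condition on $w$ and the anchor, and fix a level $\ell$. Reflecting $x_{j+1}$ preserves the law given $\omega_1,\dots,\omega_j$ and changes the sign of $S_{j+1}$. Hence $P_{j+1}$ and $\Gamma_\ell S_{j+1}$ have the same conditional mean.

The vectors $S_j$ telescope. By induction from the leaves, the value of a depth-$j$ node therefore has conditional mean

$$U_j=\mathbb E\big[\Gamma_\ell\,nv_{j+1}/r_{j+1}^2\mid\omega_1,\dots,\omega_j\big].$$

Lemmas A.1(i) and A.6(i) give $\mathbb E\|U_j\|^2\le C\lambda^2nr_\ell^2/r_j^2$.

Let $M_j$ be the second moment of a depth-$j$ value, with $M_\ell=0$. Given its branch, a node's probe and the values of its children are independent. Thus

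$$M_j\le\mathbb E\|U_j\|^2+\mathbb E\|P_{j+1}\|^2+\frac{N_j}{N_{j+1}}M_{j+1}.$$

Using Lemma A.6(ii) and $N_j\ge q^{-2j}/2$, we get

$$\mathbb E\|Z_\ell\|^2\le\sum_{j<\ell}\frac{C\lambda^2nr_\ell^2}{N_jr_j^2}\le CJ\lambda^2nq^{2\ell}.$$

So $G$ has variance at most $CJ^2\lambda^2$. Its mean telescopes over the levels to $\mathbb E[\Phi_Jnv_1/r_1^2]$, because $\Phi_0$ is independent of $v_1$. On the other hand, $\nabla F(w)=\mathbb E[f(x_J)nv_1/r_1^2]$. Lemmas A.1(i) and A.6(i) bound the bias by $C\lambda\sqrt n\rho/D$. Lemma A.7 now gives (4).

Since $\nu\le\rho$, a depth-$j$ node and its probe cost $\tilde O(q^{-2(\ell-j)})$ requests. There are at most $q^{-2j}$ such nodes. A level-$\ell$ tree thus costs $\tilde O(q^{-2\ell})$, and it is built with probability $q^{2\ell}$.

The server draws all paths first and executes all stage-$j$ requests in one phase. A probe and its reflection are computed together, with at most four points per request. □

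**Proof of Theorem 3.1.** *Accuracy.* By Lemmas A.4, A.8, A.9 and Markov's inequality, a pass completes and returns $\|\bar G_e\|\le24\alpha$ with probability at least $1/2$. For the analysis, continue aborted passes to their ends. By (3) and the convexity of $\partial_\eta f$,

$$\mathrm{dist}(0,\partial_\eta f(\bar x))\le\min\Big\{L_0,\min_{\rm completed}\|\bar G_e\|\Big\}+\max_{\rm passes}\|\bar G_e-\bar\nabla_e\|+\alpha.$$

The $L^2$ norm of the right side is at most

$$24\alpha+L_02^{-N_{\rm rep}/2}+2\alpha\sqrt{N_{\rm rep}}+\alpha\le\sqrt\varepsilon.$$

*Rounds.* We have $E=\tilde O(\Delta/(\eta\sqrt\varepsilon))$ and $T=\tilde O(1/\varepsilon)$. A pass has $\tilde O(ET)$ phases. By Lemma A.3, its expected number of rounds is $\tilde O(ET+\mathcal N/s)$, where $\mathcal N$ is its expected number of messages.

(i) Here $b=\tilde O(n(1+\theta)/\varepsilon)$. Lemmas A.7 and A.8 give

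$$\mathcal N=\tilde O\big(m+E\sqrt{mb}+ETn^2(1+\theta)\big).$$

(ii) Here $b=\tilde O(n/\varepsilon)$. Lemmas A.7 and A.9 give

$$\mathcal N=\tilde O\big(m+E\sqrt{mn/\varepsilon}+En/\varepsilon\big).$$

If $\chi\ge1$, the last term dominates the middle one. If $\chi\le1$, the middle term equals $Em\chi^{1/2}$ and dominates the last one. This proves (ii), and also (iii) for $\chi\le1$.

(iii) Let $1<\chi\le\varepsilon^{-4}$. The cold starts of a block take $\tilde O(m)$ batched messages, and there are at most $24kE$ blocks in expectation. By Lemma A.8, a step takes $\tilde O(1+n/k^3)$ further messages. Hence

$$\mathcal N=\tilde O\Big(ET+E\big(mk+\tfrac{n}{k^3\varepsilon}\big)\Big)=\tilde O(ET+Em\chi^{1/4}).$$

If $\chi>\varepsilon^{-4}$, then $\mathcal N=\tilde O(ETm)$. Both cases give $\tilde O(R^\star)$ rounds, with $O(nT)$ requests per message. □

### A.5 Lower bound

Symbols introduced here are local to this section. Replacing $\tilde f_i(z)$ by $t\tilde f_i(z/t)$ and $h_i(z)$ by $t^2h_i(z/t)$ preserves $\Lambda$ and multiplies $\eta,\Delta,\Delta_y$ by $t$. We may therefore take $\eta=1/2$. Let $x^0=0$, $y^0=0$, and $Y(x)=\mathbb R^{\tilde n}$.

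We will choose positive integers $k,E$ and a real $r$ with

$$k\le1/\varepsilon,\qquad r\ge50,\qquad120\sqrt\varepsilon\,rE\le\Delta.\tag{7}$$

In particular, $rE\le1/\varepsilon$. For a large absolute constant $C_0$, set

$$R=\frac{10^4}\varepsilon,\quad\vartheta=\frac{\varepsilon^{3/2}}{24},\quad\beta=\sqrt{\frac{C_0\mathcal L}n},\quad p=\lceil C_0\mathcal L\rceil,\quad\rho=1860\sqrt{k\varepsilon}\,\beta.$$

The dimension assumption ensures $4R\beta\le\vartheta$. Consequently, $\rho\le k^{-3/2}/500$.

**The implicit objective.** Take orthonormal vectors $u_{e,j}$ for $e\le E$ and $j\le3k$. Let $\check x=\Pi_{2R\mathbb B}(x)$ and $a_{e,j}=\langle u_{e,j},\check x\rangle$.

Let $\mu_e$ be $k^{-1/2}$ times the sum of the middle $k$ order statistics of $a_{e,1},\dots,a_{e,3k}$. Define

$$\psi_{e,k+1}=\mu_e,\qquad \psi_{e,j}=\big[\sqrt k\,a_{e,j}\big]_{\psi_{e,j+1}-1/k}^{\psi_{e,j+1}+1/k}\quad(j=k,\dots,1),\qquad\psi_e=\psi_{e,1}.$$

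Both $\mu_e$ and $\psi_e$ are nondecreasing in every $a_{e,j}$. As functions of these coordinates, they are $1$-Lipschitz and $\sqrt k$-Lipschitz, respectively, and $|\psi_e-\mu_e|\le1$. Inside $2R\mathbb B$, both increase at rate exactly one along $d_e=k^{-1/2}\sum_{j\le3k}u_{e,j}$.

Let $\Pi^\perp$ project onto the orthogonal complement of all $u_{e,j}$. Define

$$W=\max\Big\{1,\Big(\|\Pi^\perp\check x\|^2+\sum_{e,j}\min\{a_{e,j},\vartheta\}^2\Big)^{1/2}\Big\},\qquad M=\sum_e[\mu_e-1]_0^r,$$

$$\Xi_e=\min\Big\{\min_{e'<e}\mu_{e'}-\frac r2,\ \ \psi_e+10,\ \ 20-\frac12[\mu_e-1]_0^r\Big\},\qquad\Xi=\max\{0,\max_e\Xi_e\},$$

$$\varphi_0=\min\{W-M,\ 2W-10-M-\Xi\},\qquad\varphi=\max\{\varphi_0,\ 2\|x\|-R\},\qquad f=60\sqrt\varepsilon\,\varphi.$$

An empty minimum is $+\infty$. We have $0\le\Xi\le20$, and both $M$ and $M+\Xi$ are nondecreasing in every $a_{e,j}$.

The functions $\varphi_0$ and $\varphi$ have Lipschitz constant at most $2+\sqrt E+\sqrt k\le4/\sqrt\varepsilon$. Also, $-rE-30\le\varphi_0\le\max\{1,\|x\|\}$. Thus $f$ is $240$-Lipschitz, and $f(0)-\inf f\le120\sqrt\varepsilon\,rE\le\Delta$.

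**Lemma A.10.** If $\mu_E(x)\le1$, then $\mathrm{dist}(0,\partial_{1/2}f(x))\ge2\sqrt\varepsilon$.

*Proof.* It suffices to find a vector of norm at most $6$ along which $\varphi$ has slope at most $-1/5$, almost everywhere on the open unit ball $\mathcal B$ around $x$. If $\|x\|>R+1$, then $\varphi=2\|\cdot\|-R$ on $\mathcal B$, and $-x/\|x\|$ works. Assume $\|x\|\le R+1$, so that the projection is inactive on $\mathcal B$.

We first find $d$ with $\|d\|\le2$ along which $\varphi_0$ has slope at most $-1/4$. Let

$$V(x)=\Pi^\perp x+\sum_{e,j}\min\{a_{e,j},0\}u_{e,j}.$$

This map is $1$-Lipschitz. Since $3kE\vartheta^2\le1$, we have $W\le\|V\|+1$. Where $W>1$, we also have $\|W\nabla W-V\|\le1$.

*Case 1: $\|V(x)\|\ge6$.* Take $d=-V(x)/\|V(x)\|$. On $\mathcal B$, the slope of $W$ is at most $-(\|V(x)\|-2)/(\|V(x)\|+2)\le-1/2$. No $a_{e,j}$ decreases along $d$. Both branches of $\varphi_0$ therefore have slope at most $-1/2$.

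*Case 2: $\|V(x)\|<6$.* On $\mathcal B$ we have $W<8$ and $\mu_e\ge-\|V\|>-7$. Hence $\varphi_0=2W-10-M-\Xi$. Along any $d_e$, the slope of $W$ is at most $3\sqrt k\vartheta\le1/8$.

If some $\mu_e(x)\in[2,r]$, take $d=d_e$. Then $M$ has slope $1$ and $\Xi$ has slope at least $-1/2$, which suffices.

Otherwise, let $e$ be the first index with $\mu_e(x)<2$, and take $d=d_e$. On $\mathcal B$ we have $\mu_e<3$, and $\mu_{e'}>r-1$ for $e'<e$. Thus $\Xi_{e'}<0$ for every $e'\ne e$. The three entries of $\Xi_e$ are, respectively, at least $24$, in $(2,14)$, and at least $19$. So $\Xi=\psi_e+10$ has slope $1$, which suffices.

If $\|x\|\le R/4$, then $\varphi=\varphi_0$ on $\mathcal B$ and we are done. For the remaining range, we claim that almost everywhere on $\mathcal B$,

$$\langle\nabla\varphi_0(x'),x'\rangle\ge-3rE.$$

Indeed, $W$ is nondecreasing along rays. Each $\mu_e$ is positively homogeneous, so $\langle\nabla M,x'\rangle\le E(r+1)$. If the first entry of some $\Xi_e$ is active in $\Xi$, then $\langle\nabla\Xi,x'\rangle\le r/2+20$. If the second is active, this derivative equals some $\psi_{e,j}\le\psi_e+1\le11$. Otherwise it is nonpositive. The claim follows.

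Along $d-4x/\|x\|$, the slope of $\varphi_0$ is therefore at most

$$-\frac14+\frac{4(3rE+4/\sqrt\varepsilon)}{R/4}\le-\frac15.$$

The slope of $2\|\cdot\|-R$ is at most $2(2-3)=-2$. □

**The bilevel instance.** Order the $kE$ *links* $l=(e,j)$, $j\le k$, lexicographically. At link $(e,j)$, the *known* vectors are all $u_{e',j'}$ with $e'<e$, together with $u_{e,1},\dots,u_{e,j-1}$. The others are *hidden*. Let $f_l$ be defined like $f$, with the hidden vectors replaced by zero. It is also $240$-Lipschitz.

Each link has an amplitude $\lambda_l(x)$ and a threshold $A_l$:

| Link | $\lambda_l(x)$ | $A_l$ |
|---|---|---|
| $(1,1)$ | the constant $A_{1,1}$ | at least $1$, chosen below |
| $(e,1)$, $e\ge2$ | $(\mu_{e-1}-1)_+$ | $r/4$ |
| $(e,j)$, $j\ge2$ | $(\lvert a_{e,j-1}\rvert-\vartheta)_+$ | $k^{-3/2}/2$ |

Client $i$ holds *shares* $g_l^i\in\mathbb R^p$, with averages $\bar g_l$ over the clients. With $y=(y_l)_l$ and $\tau=k^{-3/2}/4$, set

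$$h_i(x,y)=\frac12\sum_l\|y_l-\lambda_l(x)g_l^i\|^2,\qquad\tilde f_i(x,y)=f(x)+\sum_l[f_l(x)-f(x)]_{-t_l}^{t_l},$$

$$t_l=\min\Big\{\|y_l-\lambda_l\bar g_l\|,\ (\lambda_l-\tau)_+,\ \big(\tau-\max_{l'>l}\lambda_{l'}\big)_+\Big\}.$$

An empty maximum is zero. We have $y_l(x)=\lambda_l(x)\bar g_l$, so every $t_l$ vanishes at $y(x)$. The implicit objective is therefore $f$.

Suppose all shares have norm at most $2$. The vector of amplitudes is $\sqrt2$-Lipschitz, so $H_i$ and $t_l$ are $4$-Lipschitz. Each clipped summand is the median of three $480$-Lipschitz functions. At most one $t_l$ is positive at any point, so comparing two points involves at most two summands. Thus $\tilde f_i$ is $1200$-Lipschitz, and Assumption 2.1 holds.

Let $\Pi_l$ project onto the orthogonal complement of the vectors known at link $l$. Call a query $(x,y)$ *ordinary for $l$* if:

(a) $|\langle u,\check x\rangle|\le\beta\|\Pi_l\check x\|$ for every hidden $u$;

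(b) $\lambda_l<A_l$ or $\|y_l-\lambda_l\bar g_l\|>\rho$.

**Lemma A.11.** In a neighborhood of a query that is ordinary for $l$, we have $\lambda_{l'}=0$ for all $l'>l$, and

$$\tilde f_i=f_l+\sum_{l'<l}[f_{l'}-f_l]_{-t_{l'}}^{t_{l'}}.\tag{8}$$

Client $i$'s answers are therefore determined by the known vectors, the shares of earlier links, and $g_l^i$.

*Proof.* Let $l=(e,j)$. By (a), the hidden coordinates have magnitude at most $\vartheta/2$ at the query, and at most $\vartheta$ nearby. For $e'\ge e$, fewer than $k$ of the vectors $u_{e',j'}$ are known, so $|\mu_{e'}|\le\sqrt k\vartheta<1$. Later amplitudes thus vanish.

Replacing the hidden vectors by zero changes neither $W$ nor $M$, and $\Xi_{e'}<0$ for $e'>e$ in both versions. So $f$ and $f_l$ can differ only through $\psi_e$, and only if $W<30$.

Since $2\sqrt k\vartheta\le1/k$, downward induction gives $\psi_{e,j}=\sqrt k\,a_{e,j}$. The corresponding value for $f_l$ is zero. Each remaining clipping step is $1$-Lipschitz in the preceding value. As $\|\Pi_l\check x\|\le W$, at the query we obtain

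$$|f-f_l|\le60\sqrt\varepsilon\cdot30\sqrt k\,\beta<\rho.\tag{9}$$

Suppose $\lambda_l<A_l$. If $j=1$, then $\mu_{e-1}<r/2$, so $\Xi_e<0$ in both versions. If $j\ge2$, then

$$|\sqrt k\,a_{e,j-1}-\psi_{e,j}|\le\frac1{2k}+2\sqrt k\vartheta<\frac1k,$$

so $\psi_{e,j-1}=\sqrt k\,a_{e,j-1}$ in both versions. Either way, $f=f_l$ nearby, and (8) follows.

Suppose $\lambda_l\ge A_l$. Since $A_l\ge2\tau$, all $t_{l'}$ with $l'\ne l$ vanish nearby. By (b) and $\tau\ge\rho$, we have $t_l\ge\rho$ at the query. By (9) and continuity, $\tilde f_i=f_l$ nearby, which again is (8). □

**Proof of Theorem 3.2.** Draw the orthonormal vectors uniformly at random. Draw the shares from $N(0,\mathrm{Id}/p)$, independently across links and of the vectors, in one of two ways.

- *Independent shares.* All clients have independent shares. Put $\mathcal R=\max\{1,\lfloor m/(2s)\rfloor\}\ge m/(4s)$ and $\varsigma=(2m)^{-1/2}$.
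- *Two groups.* Split the clients into two nearly equal groups, with one independent share per group and link. Put $\mathcal R=1$ and $\varsigma=1/3$.

We show that $kE\mathcal R$ rounds are insufficient whenever

$$A_l\ge4\rho/\varsigma\quad\text{for every link }l.\tag{10}$$

*Simulation.* Assign $\mathcal R$ consecutive rounds to each link. During the rounds of link $l$, answer all queries using (8) and $h_i$, with later amplitudes set to zero.

In this simulation, a query depends only on the method's random seed, the known vectors, the shares of earlier links, and some link-$l$ shares. These last shares belong to the querying client and to the clients contacted in earlier rounds of this link.

With independent shares, they number at most $(\mathcal R-1)s+1\le m/2$. With two groups, the other group's share is unseen, and its weight in $\bar g_l$ is at least $1/3$. In both cases, given this information, $\bar g_l$ is an isotropic Gaussian with covariance at least $\varsigma^2\mathrm{Id}/p$.

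A standard Gaussian in $\mathbb R^p$ gives any ball of radius $\sqrt p/4$ probability at most $(\sqrt e/4)^p\le2^{-p}$, as one sees by multiplying its maximal density by the volume. By (10), condition (b) fails with probability at most $2^{-p}$.

Given the same information, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $n/2$. By the spherical cap bound, it violates (a) with probability at most $2e^{-n\beta^2/4}$. This also applies to the output, at the last link. Finally, a share has norm above $2$ with probability at most $e^{-p/2}$.

There are at most $mQ/\varepsilon^2$ queries, $3/\varepsilon^2$ vectors, and $m/\varepsilon^2$ shares. For large $C_0$, with probability at least $1/2$, all shares have norm at most $2$, all queries are ordinary, and the output satisfies (a).

On this event, Lemma A.11 shows inductively that the real and simulated executions coincide. The output then has $\mu_E\le1$. By averaging, some fixed instance with all share norms at most $2$ has $\mu_E(\bar x)\le1$ with probability at least $1/2$. Lemma A.10 gives $\mathbb E[\mathrm{dist}^2(0,\partial_{1/2}f(\bar x))]\ge2\varepsilon$ on that instance.

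*Parameters.* In all cases, take $E=\lfloor\Delta/(120\sqrt\varepsilon\,r)\rfloor$. For small $c$, the choices below satisfy (7) and $E\ge1$.

With two groups, take $k=\lfloor1/\varepsilon\rfloor$, $r=50$, and $A_{1,1}=1$. Condition (10) holds because $\rho\le k^{-3/2}/500$. This gives the lower bound $\Omega(\Delta\varepsilon^{-3/2})$.

With independent shares, write $4\rho/\varsigma=\omega\sqrt k/2$. Then $\omega$ does not depend on $k$, and it is an absolute constant times $\sqrt{\mathcal L/\chi}$. Set $A_{1,1}=\max\{1,\omega\}$.

- If $\omega\le1$, take $r=50$ and $k=\lfloor\min\{1/\varepsilon,\omega^{-1/2}\}\rfloor$. Then $\omega\sqrt k\le k^{-3/2}$, so (10) holds.
- If $\omega>1$, take $k=1$ and $r=\min\{50\omega,\Delta/(120\sqrt\varepsilon)\}$. Either $r=50\omega$, or $E=1$ and only the first link exists. Again (10) holds.

In every case, $\|y(0)\|\le2A_{1,1}=O(\sqrt m)$, so the bound on $\Delta_y$ is met. The independent-share instances give

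$$kE\mathcal R=\Omega\left(\frac ms\Big(1+\frac\Delta{\sqrt\varepsilon}\min\{\varepsilon^{-1},\omega^{-1/2},\omega^{-1}\}\Big)\right).$$

Taking the larger of the two lower bounds and undoing the scaling yields $\Omega(R^\star/\sqrt{\mathcal L})$. □
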